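# On the Limits of Selecting Minimally Unsatisfiable Subformulae by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the linear relaxation of a CNF formula is infeasible, a minimally unsatisfiable subformula (MUS) can be read from a Farkas certificate. We determine how far this approach extends. Let clauses be supplemented by a fixed finite set Γ of Boolean relations, applied to constants and to literals of distinct variables, and relax each constraint to its convex hull. We characterize the sets Γ for which every irreducible infeasible subsystem of the relaxation is a MUS. We also prove that selecting a MUS in a formula with infeasible relaxation is polynomial for three explicit families of sets Γ, and NP-hard for all others. Parity constraints can be added to CNF, while every linear inequality which is neither a clause nor a conjunction of literals makes the problem NP-hard. Finally, for CNF formulae whose relaxation is emptied by a single Chvátal–Gomory cut, MUS selection is as hard as for arbitrary CNF formulae.

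**Keywords:** Dichotomy theorem, Infeasibility analysis, Linear relaxation, MUS selection

## 1. Introduction

Many applications are modelled by a conjunction of constraints on Boolean variables. When such a formula is unsatisfiable, one wants to know which constraints are responsible. The usual answer is a *minimally unsatisfiable subformula* (MUS), that is, an unsatisfiable subset of the constraints none of which is superfluous. For formulae in *conjunctive normal form* (CNF), even recognizing a MUS is D^P-complete (Papadimitriou and Wolfe, 1988).

The corresponding problem over the reals is easy. The *irreducible infeasible subsystems* of a system of linear inequalities are the supports of the vertices of the polyhedron given by Farkas' lemma (Gleeson and Ryan, 1990). This fact is applied in (Bruni, 2005) to the linear relaxation of a CNF formula. The clauses in the support of a vertex contain a MUS, and they form one under an integrality assumption, called the integral-point property. Two extensions suggest themselves. One may admit constraints other than clauses, such as cardinality or parity constraints. One may also strengthen the relaxation by cutting planes. In both cases linear programming still proves unsatisfiability, and the question is whether it still leads to a MUS.

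Infeasibility of the relaxation of a CNF formula is equivalent to refutability by unit resolution (Blair et al., 1986). For general integer systems, infeasible subsystems are isolated by filtering methods (Guieu and Chinneck, 1999), and lower bounds on their minimum size are computed in (Fischetti, 2026). Trimming a given refutation is an effective first step of MUS extraction in practice (Belov et al., 2014). The complexity of finding special kinds of MUS in quadratic formulae is studied in (Kullmann and Clewer, 2026). Our classification is in the style of (Schaefer, 1978), but its dividing line is different: since all clauses are allowed, satisfiability is NP-complete for every language considered here. To our knowledge, MUS selection in formulae with infeasible relaxation has not been classified before.

We give this classification for all extensions of CNF by finitely many relations, applied to constants and to literals of distinct variables (Sect. 2). In one family of extensions, irreducibility for the relaxation implies minimal unsatisfiability, with no integrality assumption (Sect. 3). In two further families a MUS can still be found in polynomial time (Sect. 4). In all remaining cases the problem is NP-hard (Sect. 5). These cases include the addition of the single inequality $x+y+z\le 1$ (Sect. 6). The second extension fails at its first step, since one cut already gives the full difficulty of MUS selection (Sect. 7).

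## 2. Minimally Unsatisfiable Subformulae and Linear Relaxations

Points of $\{0,1\}^k$ are identified with sets of coordinates, $e_j$ is a unit vector, and $\oplus$ is addition modulo 2. A *subcube* is obtained by fixing some coordinates. Distance, adjacency and connectedness refer to the Hamming metric. A point of a set is *isolated* if it has no neighbour in that set.

Throughout, Γ is a fixed finite set of relations $R\subseteq\{0,1\}^k$, $k\geq 1$. Without loss of generality, each relation depends on all its coordinates. The *forbidden set* of $R$ is $N(R)=\{0,1\}^k\setminus R$.

**Definition 1.** A *constraint* is a clause, or an expression $R(\ell_1,\dots,\ell_k)$ where $R\in\Gamma$, each $\ell_i$ is a literal or a constant, and no variable occurs twice. A *Γ-formula* is a finite set of constraints. A *MUS* of it is an unsatisfiable subset whose proper subsets are all satisfiable.

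Repeated variables can be accommodated by adding to Γ the relations that they define.

**Definition 2.** For a constraint $C$, let $P(C)\subseteq[0,1]^n$ be the convex hull of its solutions. The *relaxation* of $\mathcal F$ is $P(\mathcal F)=\bigcap_{C\in\mathcal F}P(C)$, and $\mathcal F$ is *LP-infeasible* if $P(\mathcal F)=\emptyset$. An *irreducible infeasible subsystem* (IIS) is an LP-infeasible formula with no LP-infeasible proper subset. The set Γ is *exact* if every Γ-formula which is an IIS is a MUS. The problem SELECT(Γ) asks for a MUS of a given LP-infeasible Γ-formula.

For clauses and cardinality constraints, $P(C)$ is given by the usual inequality and the box constraints. An IIS of an LP-infeasible formula can be found in polynomial time by the *deletion filter* (Chinneck and Dravnieks, 1991), which discards in turn each constraint not needed for infeasibility.

We often use the following *propagation* rule. If fixing some variables to 0/1 values forces the value of another variable in all solutions of $C$, then it does so on $P(C)$. This holds because the fixing defines a face of $P(C)$.

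**Definition 3.** A set $M\subseteq\{0,1\}^k$ is

- a *term*, if it is a subcube, that is, a conjunction of literals;
- *affine*, if it is the solution set of a system of equations modulo 2, and *affine of width two* if equations with at most two variables suffice;
- *$d$-separated*, if it is a union of subcubes at pairwise distance at least $d$;
- *rectangular*, if for all $p,q,r\in M$ the integer vector $p-q+r$ belongs to $M$ or has at least one coordinate outside $\{0,1\}$;
- *rigid*, if for all $p,q,r\in M$ the integer vector $p-q+r$ belongs to $M$ or has at least two coordinates outside $\{0,1\}$.

Rectangularity is closure under the partial Maltsev operation of (Lagerkvist and Wahlström, 2017). Affine sets and rigid sets are rectangular. All these properties survive complementing and fixing coordinates, except that a term may become empty. We consider three conditions on Γ.

**(A)** For every $R\in\Gamma$, $R$ is a term or $N(R)$ is 3-separated.

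**(B)** For every $R\in\Gamma$, $R$ is affine of width two or $N(R)$ is rigid.

**(C)** For every $R\in\Gamma$, $R$ is affine or $N(R)$ is affine.

THEOREM 1. *Let Γ be a finite set of Boolean relations, each depending on all its coordinates.*

1. *Γ is exact if and only if it satisfies (A).*
2. *If Γ satisfies (A), (B) or (C), then SELECT(Γ) is solvable in polynomial time.*
3. *Otherwise SELECT(Γ) is NP-hard, and deciding whether a given IIS is a MUS is NP-complete. This holds even if all clauses have at most three literals.*

The proof occupies Sects. 3–5. It uses three facts about the cube.

LEMMA 1. *If $N\subseteq\{0,1\}^k$ is 2-separated and contains no subcube of codimension at most one, then $c=(\frac12,\dots,\frac12)$ is in the convex hull of $\{0,1\}^k\setminus N$.*

*Proof.* Otherwise, for some vector $w$, the set $H=\{p\in\{0,1\}^k: w^T(p-c)\le0\}$ is contained in $N$. It contains a point of every antipodal pair, hence at least half of the cube. It is connected, since each of its points can be moved to a fixed minimizer of $w^Tp$ without increasing $w^Tp$. So $H$ lies in one of the subcubes forming $N$, and this subcube has codimension at most one. ∎

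LEMMA 2. *If a rectangular set $M$ contains two points differing only in coordinate $j$, then it does not depend on coordinate $j$.*

*Proof.* Let $r\in M$. Name the two points $p,q$ so that $q_j=r_j$. Then $r\oplus e_j=p-q+r\in M$. ∎

In particular, if $R\in\Gamma$ and $N(R)$ is rectangular, all points of $N(R)$ are isolated. We say that $R$ has a *corner* if some two-dimensional subcube contains exactly one point of $R$.

LEMMA 3. *If $R$ has no corner, then $N(R)$ is 2-separated.*

*Proof.* Whenever $N(R)$ contains three points of a two-dimensional subcube, it contains the fourth. Let $Q$ be a maximal subcube of $N(R)$, and suppose $p\in Q$ and $p\oplus e_j\in N(R)\setminus Q$. Applying this rule along the edges of $Q$ gives $Q\oplus e_j\subseteq N(R)$, against maximality. So the maximal subcubes are the connected components of $N(R)$. ∎

## 3. The Exact Case

THEOREM 2. *If Γ satisfies (A), then Γ is exact.*

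*Proof.* Let $\mathcal F$ be an IIS. We regard each constraint either as a term or as the conjunction of its *component clauses*, one for each subcube forming its forbidden set. Two component clauses of the same constraint have at least three complementary pairs of literals. Therefore:

(∗) An assignment which makes exactly one or two literals of a component clause true satisfies the whole constraint.

If two terms contradict each other, then $\mathcal F$ consists of these two and is a MUS. Otherwise, assign the literals of all terms and run unit propagation on the component clauses. If this ended without falsifying a clause, giving value $\frac12$ to the unassigned variables would yield a point of $P(\mathcal F)$ by Lemma 1. So some clause $K$ is falsified.

Complement variables so that all assigned values are 0. A variable $y$ assigned by propagation has a *reason* $(\neg y\vee u_1\vee\dots\vee u_s)$, whose *inputs* $u_i$ were assigned earlier. All variables of $K$ are called its inputs. Mark $K$. Recursively, mark the inputs of marked clauses, and the reasons of marked variables.

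By propagation, the constraints containing a marked clause are LP-infeasible together with any set of terms which fixes the marked variables having no reason. Since $\mathcal F$ is an IIS, two things follow. Every constraint other than a term contains a marked clause. Every term fixes a marked variable which no other term fixes.

We now show that $\mathcal F\setminus\{C\}$ is satisfiable for each $C\in\mathcal F$. If $C$ contains $K$, the zero assignment is a solution by (∗). Otherwise let $y_0$ be a marked variable whose reason is in $C$ or, if $C$ is a term, one fixed by no other term.

Order the marked clauses by the time of their use, with $K$ last. Given $y_h$, take the *last* marked clause having $y_h$ as an input. If it is $K$, stop. Otherwise it is the reason of a variable, which we call $y_{h+1}$. Set $y_0,y_1,\dots$ to 1 and all other variables to 0.

The marked clauses with input $y_h$ come after the reason of $y_h$, if it has one, and no later than the reason of $y_{h+1}$. Hence no marked clause has two true inputs. So $K$ and the reasons of $y_1,y_2,\dots$ have exactly one true literal. Every other marked clause outside $C$ has its negative literal true, and at most one more. No term other than $C$ contains any $y_h$. By (∗), $\mathcal F\setminus\{C\}$ is satisfied. ∎

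For a CNF formula, the marked clauses give the inequalities $y\le\sum u_i$ and, for $K$, $\sum u_i\ge1$. These are infeasible even without box constraints. So an irreducible infeasible set of rows of the relaxation never includes a box constraint, and *every* vertex of the polyhedron of (Bruni, 2005) gives a MUS, whether or not the integral-point property holds. This special case is close to the result of (Blair et al., 1986).

## 4. The Polynomial Case

Under (B) or (C), an IIS need not be a MUS.

**Example.** The formula $\{x=y,\ y=w,\ w\ne x,\ (x)\}$ is LP-infeasible. Deleting one of the first three constraints makes it satisfiable. Deleting the fourth leaves an unsatisfiable formula whose relaxation contains $(\frac12,\frac12,\frac12)$. So it is an IIS but not a MUS.

We shall instead find an unsatisfiable subformula all of whose subsets can be tested efficiently. Given an order $x_1,\dots,x_n$ of the variables, call a formula *triangular* if, apart from at most one *final* constraint, each constraint contains a variable and no two have the same last variable.

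LEMMA 4. *Consider triangular formulae made of clauses, equations modulo 2 and constraints of bounded arity, in which no forbidden set contains two adjacent points. If the forbidden sets are all rigid, or all affine, then satisfiability is decidable in polynomial time.*

*Proof.* Let $S_t$ be the set of assignments to $x_1,\dots,x_t$ satisfying the non-final constraints on these variables. Since forbidden points are isolated, each point of $S_t$ extends to a point of $S_{t+1}$. In particular $S_t\neq\emptyset$.

We successively declare each variable *free* or *bound*. A bound variable receives an expression in the earlier free variables. This is a constant or a literal in the rigid case, and an affine function modulo 2 in the affine case. Let $H_t$ be the set of assignments to $x_1,\dots,x_t$ obeying the expressions. We maintain two properties:

(i) $S_t\subseteq H_t$;

(ii) for each free $x_j$, the set $S_j$ contains two points differing only in $x_j$.

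*Claim.* Let $M\subseteq\{0,1\}^t$ be rectangular in the rigid case, and affine in the affine case. If $S_t\subseteq M$, then $H_t\subseteq M$.

Substituting the expressions turns $M$ into a nonempty rectangular set $M'$ on the free variables. If $M'$ is not the whole cube, let $x_j$ be the last variable on which it depends. Extend the two points given by (ii) to $S_t$. Their free parts lie in $M'$, agree before $x_j$, and differ at $x_j$. Later variables do not matter, so $M'$ contains two points differing only in $x_j$. This contradicts Lemma 2, and proves the claim.

If $x_{t+1}$ is the last variable of no non-final constraint, declare it free. Otherwise, let $M\subseteq\{0,1\}^t$ be the set of assignments for which that constraint forbids a value of $x_{t+1}$. In the affine case $M$ is affine. In the rigid case $M$ is rectangular, because projection removes only one coordinate.

If $H_t\not\subseteq M$, the claim gives a point of $S_t$ admitting both values of $x_{t+1}$, and we declare $x_{t+1}$ free.

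If $H_t\subseteq M$, the constraint determines $x_{t+1}$ on $H_t$ as a function $\varphi$ of the free variables. In the affine case $\varphi$ is affine modulo 2. In the rigid case, rigidity gives the integer identity
$$\varphi(p-q+r)=\varphi(p)-\varphi(q)+\varphi(r)$$
whenever all four arguments are 0/1 vectors. Thus $\varphi$ is affine over the reals, and being 0/1-valued it is a constant or a literal. We declare $x_{t+1}$ bound, with expression $\varphi$.

Without a final constraint the formula is satisfiable. With one, the claim shows that it is unsatisfiable exactly when the final constraint is false on all of $H_n$. Each test and each expression is computed by Gaussian elimination, or by inspecting a clause or boundedly many variables. ∎

THEOREM 3. *If Γ satisfies (B) or (C), then SELECT(Γ) is solvable in polynomial time.*

*Proof.* Let $\mathcal F$ be LP-infeasible. Call a constraint *linear* if it comes from a relation of Γ which is affine of width two, under (B), or affine, under (C). All other constraints, including the clauses, have rigid forbidden sets under (B) and affine ones under (C). By Lemma 2 these sets consist of isolated points.

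If the linear constraints are inconsistent, the deletion filter with Gaussian elimination finds a MUS among them. Otherwise let $W_0$ be their solution set. Given a nonempty affine set $W_{i-1}$, call a variable *settled* if it is constant on $W_{i-1}$, and perform one of the following steps.

- If a nonlinear constraint $C_*$ has only settled variables and is violated, stop.
- Otherwise, take a nonlinear constraint $C_i$ which has exactly one unsettled variable $y_i$ and forbids one of its values. Let $W_i$ be the part of $W_{i-1}$ where $y_i$ has the other value.

One of the two steps always applies. Indeed, the barycentre of $W_{i-1}$ has value $\frac12$ on all unsettled variables, and lies in $P(C)$ for every linear $C$. If no step applied, it would also lie in $P(C)$ for every other $C$, by Lemma 1. The dimension drops at each step, so the process stops. The formula $\mathcal F'$ formed by the linear constraints, the $C_i$ and $C_*$ is unsatisfiable.

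Order the variables as follows: those settled on $W_0$, then $y_1$, then the others newly settled on $W_1$, then $y_2$, and so on, with the remaining ones at the end. The last variable of $C_i$ is $y_i$.

Let $\mathcal F''\subseteq\mathcal F'$. Put its linear constraints in echelon form, so that each equation expresses a different variable through earlier ones. Under (B), equations with at most two variables suffice, and these have rigid forbidden sets. No equation expresses a variable $y_i$. Such an equation would hold on $W_{i-1}$, where all earlier variables are constant and $y_i$ is not.

Hence $\mathcal F''$ is equivalent to a triangular formula, with final constraint $C_*$ if this is present, and Lemma 4 decides its satisfiability. The deletion filter applied to $\mathcal F'$ therefore finds a MUS in polynomial time. ∎

## 5. The Hard Case

A *minor* of a relation is obtained by fixing, projecting away, complementing and permuting coordinates. A minor of a relation of Γ can be written as a single constraint, using constants and new variables which occur nowhere else. Since convex hulls commute with projection, we may use minors as if they belonged to Γ.

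All our lower bounds for Γ-formulae come from the following device.

**Definition 4.** An *inhibitor* is a Γ-formula $\mathcal H$, with distinguished variables $a,b,z$ and clauses of at most three literals, such that:

- (I1) every point of $P(\mathcal H)$ with $a=b=0$ has $z=0$;
- (I2) every solution with $z=1$ has $a=1$ and $b=0$;
- (I3) there are solutions with $(a,b,z)=(0,0,0)$, $(0,1,0)$ and $(1,0,1)$;
- (I4) after deleting any one constraint, there is a solution with $(a,b,z)=(0,0,1)$.

THEOREM 4. *Suppose that Γ has an inhibitor. From any 3-CNF formula $\mathcal G$ one can construct in polynomial time an IIS, with clauses of at most three literals, which is a MUS if and only if $\mathcal G$ is satisfiable.*

*Proof.* We adapt the reduction for paths avoiding forbidden pairs of (Gabow et al., 1976). We use *gates* $y\sqsubseteq\varphi$ of three kinds. The gates $y\sqsubseteq u$ and $y\sqsubseteq u\vee u'$ are the clauses $(\neg y\vee u)$ and $(\neg y\vee u\vee u')$. The gate $y\sqsubseteq u\wedge\neg b$ is a copy of the inhibitor with $z=y$, together with the clause $(\neg a\vee u)$. Here $a$ and the undistinguished variables of the copy are new. By (I1)–(I4), every gate has these properties:

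- (G1) for any 0/1 values of the variables of $\varphi$, it allows $y=0$, and it allows $y=1$ exactly when $\varphi$ is true;
- (G2) if the variables of $\varphi$ are 0, its relaxation forces $y=0$;
- (G3) after deleting any one of its constraints, it allows $y=1$ with the variables of $\varphi$ equal to 0.

Let $\mathcal G$ have variables $v_1,\dots,v_n$ and $m$ clauses of three literals each, repetitions allowed. Let $b_{jh}$ stand for $f_i$ if the $h$-th literal of clause $j$ is $v_i$, and for $t_i$ if it is $\neg v_i$. Write $c_0$ for $g_n$. The formula $\mathcal F$ consists of the clauses $Z=(\neg g_0)$ and $E=(o\vee c_m)$, and of the gates

$$t_i\sqsubseteq g_{i-1},\qquad f_i\sqsubseteq g_{i-1},\qquad g_i\sqsubseteq t_i\vee f_i\qquad(1\le i\le n),$$

$$o\sqsubseteq g_n\wedge\neg g_0,$$

$$z_{jh}\sqsubseteq c_{j-1}\wedge\neg b_{jh},\qquad d_j\sqsubseteq z_{j1}\vee z_{j2},\qquad c_j\sqsubseteq d_j\vee z_{j3}\qquad(1\le j\le m,\ 1\le h\le3).$$

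By $Z$ and (G2), the relaxation forces all gate outputs to 0, contradicting $E$. So $\mathcal F$ is LP-infeasible.

We first prove that deleting any constraint other than $Z$ makes $\mathcal F$ satisfiable. For $E$, set $g_0$ and all outputs to 0. For a constraint in the gate with output $y$, set $y=1$ by (G3), and proceed as follows.

- If $y$ is $o$ or one of the $t_i,f_i,g_i$, set to 1 a chain of outputs leading from $y$ to $o$. This is allowed because $g_0=0$.
- Otherwise, set to 1 a chain of outputs leading from $y$ to $c_m$. This is allowed because all $t_i,f_i$ are 0.

In both cases $g_0$ and the remaining outputs are 0.

Next, $\mathcal F\setminus\{Z\}$ is LP-feasible. Take all $g_i=c_j=1$, all $t_i=f_i=z_{j1}=z_{j3}=d_j=\frac12$, and $o=z_{j2}=0$. The clause $E$ holds, and on each gate this point is an average of solutions. Thus $\mathcal F$ is an IIS, and it is a MUS exactly when $\mathcal F\setminus\{Z\}$ is satisfiable.

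In a solution of $\mathcal F\setminus\{Z\}$, the clause $E$ implies $g_n=1$. Hence $t_i\vee f_i$ holds for all $i$, and $g_0=1$. It follows that $o=0$ and $c_m=1$, so for each $j$ some $b_{jh}$ is 0. The assignment $v_i=t_i$ then satisfies $\mathcal G$.

Conversely, given a solution of $\mathcal G$, put $t_i=v_i$, $f_i=\neg v_i$, $g_i=c_j=1$, $o=0$, $z_{jh}=\neg b_{jh}$ and $d_j=z_{j1}\vee z_{j2}$. By (G1) this extends to a solution of $\mathcal F\setminus\{Z\}$. ∎

It remains to construct an inhibitor whenever (A), (B) and (C) all fail. We begin with corners.

LEMMA 5. *If some $R\in\Gamma$ has a corner and is not affine, then Γ has an inhibitor.*

*Proof.* We first find a ternary minor with at least three points, in which some coordinate takes one of its values exactly once.

Choose a maximal subcube within which $R$ is a nonempty affine set of codimension at least two. One exists because of the corner, and it is not the whole cube. Release one of its fixed coordinates, say $c$. This gives a minor $R'$ with slices $R'_0$ and $R'_1$, where we may assume that $R'_0$ is the affine set just chosen. By maximality, $R'$ is not affine. Write $R'_0$ as the graph of an affine map $\varphi:\{0,1\}^I\to\{0,1\}^J$, with $|J|\ge2$.

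Suppose $R'_1$ has two points over the same $u\in\{0,1\}^I$. Fix $I$ to $u$, and project onto $c$ and two coordinates of $J$, one of which distinguishes these points. This is the required minor.

Otherwise $R'_1$ is the graph of a partial map $\psi$. Since $R'$ is not affine, $\psi$ is defined somewhere, and $\psi\oplus\varphi$ is not an everywhere defined constant. So there are $u$ and $u'=u\oplus e_i$ such that $\psi(u)$ is defined, and either $\psi(u')$ is undefined or $\psi\oplus\varphi$ differs at $u$ and $u'$ in some coordinate $j\in J$. In the first case choose any $j\in J$. Fix $I\setminus\{i\}$ as in $u$, and project onto $c,i,j$. We obtain either three points, exactly one of them with $c=1$, or the graph of a non-affine function of two variables. Such a function takes one of its values exactly once.

After complementing and permuting, the minor is $T=\{000\}\cup\{1s:s\in S\}$ with $S\subseteq\{0,1\}^2$ and $|S|\ge2$. Up to exchanging the last two coordinates, the following list covers all cases. The variable $u$ is new.

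| $S$ | Inhibitor |
|---|---|
| $S\supseteq\{10,11\}$ | $T(\neg z,\neg a,b)$ |
| $\{00,11\}$ | $T(\neg b,a,z)$ |
| $\{10,01\}$ or $\{00,10,01\}$ | $T(u,b,z),\ (\neg u\vee a\vee b)$ |
| $\{00,10\}$ | $T(\neg b,z,u),\ (\neg z\vee a\vee u)$ |

In the first two rows, the single constraint admits the three triples of (I3), and no other with $z=1$.

In the third row, $T$ excludes $b=z=1$, and forces $z=0$ when $u=0$. This gives (I1) and (I2). For (I3) take $u=a\vee b$. For (I4) take $u=0$ if $T$ is deleted, and $u=1$ if the clause is deleted.

In the fourth row, $T$ says that $u=0$ and that $b,z$ are not both 1. This gives (I1)–(I3). For (I4) take $u=1$ if $T$ is deleted, and $u=0$ if the clause is deleted. ∎

The remaining constructions need copies of $a$, $b$ and $a\oplus b$.

**Definition 5.** Let $\lambda$ be one of the functions $a$, $b$, $a\oplus b$. A *wire* for $\lambda$ is a Γ-formula without clauses, with inputs $a,b$ and output $w$, such that:

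- its relaxation forces $w=0$ when $a=b=0$;
- it allows $w=\lambda(a,b)$ for all $(a,b)$, and allows no other value when $(a,b)\ne(1,0)$;
- after deleting any one constraint, it allows $(a,b,w)=(0,0,1)$.

Different wires will share no variables except $a$ and $b$. We say that Γ *has equality* if the relation $x=y$ is a minor of one of its relations. In that case $w=a$ and $w=b$ are wires.

LEMMA 6. *Suppose Γ has equality, and let $R$ be a minor of a relation of Γ. Let $u(a,b)=p\oplus a\alpha\oplus b\beta$, for some 0/1 vectors $p,\alpha,\beta$. Suppose that $u(0,0),u(0,1),u(1,1)$ are isolated points of $N(R)$, and that $u(1,0)\in R$. If $\alpha$ and $\beta$ are disjoint, or if there is a wire for $a\oplus b$, then Γ has an inhibitor.*

*Proof.* By complementing, assume $p=0$. Each coordinate $\lambda_j=\alpha_ja\oplus\beta_jb$ of $u(a,b)$ is identically zero or has a wire. Fix $i$ with $\lambda_i$ not identically zero.

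Let $C_1$ be $R$ with argument $\neg y$ in position $i$. In each position $j\ne i$, put the output of a new wire for $\lambda_j$, or the constant 0 if $\lambda_j$ is zero. For $(a,b)\ne(1,0)$, isolation shows that $C_1$ holds exactly when $y=\lambda_i$. For $(a,b)=(1,0)$, it allows $y\neq\lambda_i$.

The three forbidden points are distinct, since $u(1,0)\in R$. So one of them, say $D$, is neither zero nor the all-ones vector. Choose $d\in D$ and $h\notin D$. Let $C_2$ be $R$ with argument $y$ in position $d$, outputs of new wires for $\lambda_i$ in the other positions of $D$, argument $\neg z$ in position $h$, and 0 elsewhere.

Suppose that these wires carry $\lambda_i$. If $y=\lambda_i$, the arguments of $C_2$ form $0$ or $D$ when $z=1$, and a neighbour of that point when $z=0$. So $C_2$ holds exactly when $z=0$. If $y\ne\lambda_i$ and $z=1$, the arguments form $e_d$ or $D\oplus e_d$, and $C_2$ holds. Hence $C_1$, $C_2$ and the wires satisfy (I2) and (I3). Property (I1) follows by propagation.

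For (I4), put $a=b=0$ and $z=1$. Wire outputs are 0 unless stated otherwise.

- If $C_2$ is deleted, take $y=0$.
- If $C_1$ is deleted, take $y=1$.
- If a constraint is deleted from a wire of $C_2$, set its output to 1 and take $y=0$.
- If a constraint is deleted from a wire of $C_1$, set its output to 1 and take $y=1$.

In each case, the arguments of those of $C_1,C_2$ which remain form unit vectors. These belong to $R$, because $0$ is isolated in $N(R)$. ∎

LEMMA 7. *Suppose Γ has equality. If some $R\in\Gamma$ has no corner and $N(R)$ is not rectangular, then Γ has an inhibitor.*

*Proof.* Write $N=N(R)$. Choose $p,q,r\in N$ with $p-q+r\in R$, minimizing the sum of the distances from $q$ to $p$ and to $r$. Complement so that $q=0$. Then $p$ and $r$ are disjoint nonempty sets $U,V$, and $U\cup V\notin N$.

No set $U'$ strictly between $\emptyset$ and $U$ is in $N$. Otherwise minimality, applied to $(U',\emptyset,V)$, gives $U'\cup V\in N$. Applied again to $(U,U',U'\cup V)$, it gives $U\cup V\in N$, a contradiction.

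No set $U\cup V'$ strictly between $U$ and $U\cup V$ is in $N$ either. Otherwise minimality, applied to $(\emptyset,U,U\cup V')$, gives $V'\in N$. This contradicts the previous statement for $V$. Both statements hold with $U$ and $V$ exchanged.

Fix all coordinates outside $U\cup V$ to 0, obtaining a minor $R'$. If $|U|,|V|\ge2$, then $\emptyset,U,V$ are isolated in $N(R')$. Lemma 6 applies, with base point $U$, $\alpha=V$ and $\beta=U$.

Since $R$ has no corner, the only other case is, by symmetry, $|U|=1$ and $|V|=k\ge2$. Put the coordinate of $U$ first. The two statements above show that $R'(c;u_1,\dots,u_k)$ holds exactly when the $u_j$ are not all equal, or $c=u_1=\dots=u_k=1$. Take new wires $b_j=b$ and $b'_j=b$ for $2\le j\le k$, and the constraints

$$C_1=R'(\neg z;\neg y,b_2,\dots,b_k),\qquad C_2=R'(\neg o;\neg y,\neg b'_2,\dots,\neg b'_k),\qquad C_3=(\neg z\vee a\vee o).$$

If $b=0$, then $C_1$ says $y=0$, and $C_2$ then says $o=0$. If $b=1$, then $C_2$ says $y=0$, and $C_1$ then says $z=0$. This gives (I1)–(I3).

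For (I4), put $a=b=0$ and $z=1$, and give value 1 to the output of a deleted wire.

- If $C_3$ is deleted, take $y=o=0$.
- If $C_2$ or one of its wires is deleted, take $y=0$ and $o=1$.
- If $C_1$ or one of its wires is deleted, take $y=o=1$. ∎

LEMMA 8. *Let $R\in\Gamma$.*

1. *If $R$ is affine and not a term, then Γ has equality.*
2. *If $R$ is affine but not of width two, then there is a wire for $a\oplus b$.*
3. *If Γ has equality and $N(R)$ is rectangular but not rigid, then there is a wire for $a\oplus b$.*

*Proof.* An affine relation is defined by its valid equations of minimal support. Its projection onto such a support is defined by that one equation. In case 1 some minimal support has size at least two, and in case 2 at least three. Fixing and complementing coordinates gives the minors $x=y$ and $w=a\oplus b$, respectively.

In case 3 all points of $N(R)$ are isolated. There are $p,q,r\in N(R)$ such that $p-q+r$ is outside $\{0,1\}$ in exactly one coordinate $i$. Complement so that $p=0$, and put $\beta=q$ and $\alpha=q\oplus r$. Then $\alpha\cap\beta=\{i\}$.

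Apply $R$ to $\neg w$ in position $i$, to new equality wires for $a$ on $\alpha\setminus\{i\}$, to new equality wires for $b$ on $\beta\setminus\{i\}$, and to 0 elsewhere. For $(a,b)\ne(1,0)$, isolation of $p,q,r$ shows that this constraint holds exactly when $w=a\oplus b$. Propagation gives the first property of a wire.

For $(a,b,w)=(1,0,1)$ the arguments form $s=\alpha\setminus\{i\}$. If $s$ were forbidden, so would be $p-s+r=\beta\setminus\{i\}$. This point is adjacent to $q$, which is impossible. So $w=1$ is allowed.

Finally, let $(a,b,w)=(0,0,1)$. If an equality is deleted, setting its output to 1 makes the arguments a unit vector, which is in $R$. If the constraint on $R$ is deleted, the equalities are satisfied by zeros. ∎

*Proof of Theorem 1.* Theorems 2 and 3 give part 2 and the sufficiency in part 1. By Theorem 4, a set Γ having an inhibitor is not exact, and has the hardness properties of part 3. For SELECT(Γ), note that an unsatisfiable formula is a MUS exactly when the selected MUS is the whole formula. Membership in NP is certified by one solution for each deleted constraint.

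Suppose that (A) fails. If a non-affine relation of Γ has a corner, Lemma 5 gives an inhibitor. So assume that every relation of Γ is affine or has no corner. Let $R$ violate (A). If $R$ is affine, Γ has equality by Lemma 8. Otherwise, by Lemma 3, two components of $N(R)$ are at distance exactly two. The two-dimensional subcube joining them meets $R$ in two opposite points, so again Γ has equality. The Example of Sect. 4 now shows that Γ is not exact. This proves part 1.

Suppose that (B) and (C) fail as well. By Lemma 7, we may assume that every relation of Γ is affine or has a rectangular forbidden set. A relation violating (B) then gives a wire for $a\oplus b$, by Lemma 8.

Let $R$ violate (C). Then $N(R)$ is rectangular, so its points are isolated. It is not affine, so it contains $p,q,r$ with $p\oplus q\oplus r\in R$. Lemma 6, with $\beta=p\oplus q$ and $\alpha=q\oplus r$, gives an inhibitor. This proves part 3. ∎

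## 6. Special Classes of Constraints

For linear inequalities, Theorem 1 takes a simple form.

COROLLARY 1. *Let $R\in\Gamma$ be the set of 0/1 solutions of one linear inequality. If $R$ is neither a clause nor a term, then SELECT(Γ) is NP-hard.*

*Proof.* Under each of (A), (B) and (C), either $R$ is affine or $N(R)$ is 2-separated. Both $R$ and $N(R)$ are connected, by the argument of Lemma 1. A connected affine set is a subcube, and so is a connected 2-separated set. Hence each condition forces $R$ to be a term or a clause. ∎

Further cases appear in Table I. The relations $R_1$ and $R_2$ are given by

$$N(R_1)=\{000000,111000,000111\},\qquad N(R_2)=\{110000,001100,000011\}.$$

The table shows that none of the three conditions can be omitted. It also shows that two tractable extensions can become hard when combined.

*Table I. Relations added to CNF.*

| Γ | Conditions satisfied | Exact | SELECT(Γ) |
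|---|---|---|---|
| none | (A), (B), (C) | yes | polynomial |
| $x,y,z$ not all equal | (A), (B), (C) | yes | polynomial |
| $R_1$ | (A) | yes | polynomial |
| $R_2$ and $x=y$ | (B) | no | polynomial |
| $x\oplus y\oplus z=0$ | (C) | no | polynomial |
| $R_1$ and $x=y$ | none | no | NP-hard |
| $x+y+z\le1$ | none | no | NP-hard |
| $x+y+z=1$ | none | no | NP-hard |
| $z=x\wedge y$ | none | no | NP-hard |

## 7. Propositional Formulae: the Case of One Cut

We return to CNF, and strengthen the relaxation instead of the language. Suppose that $P(\mathcal F)$ has no point with $x=0$ and none with $x=1$, for some variable $x$. Then $x\ge\varepsilon$ is valid for some $0<\varepsilon\le 1$. Rounding gives the Chvátal–Gomory cut $x\ge1$ (Chvátal, 1973), which empties the relaxation. We show that such a refutation is of no help in the worst case.

THEOREM 5. *From any CNF formula $\mathcal G=\{G_1,\dots,G_m\}$ one can construct, in linear time, a CNF formula $\mathcal F=\mathcal K\cup\{D_1,\dots,D_m,Z\}$ and a variable $x$ such that:*

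1. *$P(\mathcal F)$ has no point with $x=0$ and none with $x=1$;*
2. *if $\mathcal G$ is satisfiable, then $\mathcal F$ is its own only MUS;*
3. *otherwise, the MUS of $\mathcal F$ are exactly the sets $\mathcal K\cup\{D_j:j\in S\}$ such that $\{G_j:j\in S\}$ is a MUS of $\mathcal G$.*

*Proof.* Let $v_1,\dots,v_n$ be the variables of $\mathcal G$, where we may assume $n,m\ge1$. Obtain $G_j^+$ from $G_j$ by replacing each $v_i$ by $t_i$ and each $\neg v_i$ by $f_i$. Let $\mathcal K$ consist, for all $i$ and $j$, of the clauses

$$(\neg g\vee t_i),\qquad(\neg t_i\vee\neg f_i),\qquad L_0=\Big(x\vee\neg g\vee\bigvee_i f_i\Big),$$

$$(\neg x\vee\neg t_i),\qquad(\neg x\vee\neg f_i),\qquad(g\vee\neg s_j\vee G_j^+),\qquad L_1=\Big(\neg x\vee\bigvee_j s_j\vee\bigvee_i(t_i\vee f_i)\Big).$$

Let $D_j=(x\vee s_j)$ and $Z=(x\vee g\vee\bigvee_j\neg s_j)$.

If $x=0$, propagation gives in turn all $s_j=1$, then $g=1$, all $t_i=1$ and all $f_i=0$. This falsifies $L_0$. If $x=1$, propagation within $\mathcal K$ gives all $t_i=f_i=0$, then $g=0$ and all $s_j=0$. This falsifies $L_1$, and part 1 is proved.

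We next show that each clause of $\mathcal K$ is the only clause of $\mathcal F$ falsified by some assignment.

- The assignment with $x=0$, $g=1$, all $s_j=t_i=1$ and all $f_i=0$ falsifies only $L_0$. After changing one $f_i$ to 1, it falsifies only $(\neg t_i\vee\neg f_i)$. After also changing $t_i$ to 0, it falsifies only $(\neg g\vee t_i)$.
- The assignment with $x=1$ and all other variables 0 falsifies only $L_1$. After changing one $t_i$, $f_i$ or $s_j$ to 1, it falsifies only $(\neg x\vee\neg t_i)$, $(\neg x\vee\neg f_i)$ or $(g\vee\neg s_j\vee G_j^+)$, respectively.

Hence every unsatisfiable subformula of $\mathcal F$ contains $\mathcal K$.

The clauses of $\mathcal K$ imply $x=0$, and then $g=0$. With these values, $\mathcal K\cup\{D_j:j\in S\}$ is satisfiable exactly when the clauses $G_j^+$, $j\in S$, can be satisfied with no pair $t_i=f_i=1$. This means that $\{G_j:j\in S\}$ is satisfiable.

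If $S\ne\{1,\dots,m\}$, adding $Z$ does not affect satisfiability, since we may put $s_j=0$ outside $S$. If $S=\{1,\dots,m\}$, adding $Z$ gives the unsatisfiable formula $\mathcal F$. Parts 2 and 3 follow. ∎

Thus any MUS of $\mathcal F$ either gives a MUS of $\mathcal G$ or shows that $\mathcal G$ has none. The general MUS selection problem for CNF reduces in linear time to formulae refuted by one cut, even when the cut is given.

## 8. Conclusions

We have classified MUS selection in LP-infeasible formulae, for all extensions of CNF by finitely many Boolean relations in the sense of Definition 1. An IIS is always a MUS exactly under condition (A). Selection is polynomial under (A), (B) or (C), and NP-hard otherwise. For CNF itself, allowing one cutting plane gives the full difficulty of the general problem.

The hardness proofs of Sect. 5 use both clauses and constant arguments. Whether the classification changes when constants are disallowed, and what it becomes without clauses, are left open.
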